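# Optimal Quota Slack for End-to-End Fair Sortition

Claude

*Autonomous unpublished manuscript*

## Abstract

In sortition, a panel of $k$ people is chosen among the volunteers who answer $r$ random invitations, where person $i$ answers with probability $q_i$. Flanigan, Gölz, Gupta and Procaccia (2020) considered the case in which the $q_i$ are known, the set $F$ of demographic features is fixed, and $\alpha=(r/k)\min_i q_i$ tends to infinity. Their algorithm selects each of the $n$ members of the population with probability at least $(1-o(1))k/n$. It meets each group's proportional share up to a relative error of $\alpha^{-.49}$ plus $|F|$ seats.

We show that, in the same model, any $\alpha>1$ suffices for large panels and the relative error can be removed. Fix $\alpha>1$ and the features, and let $\delta\to0$ with $k/\ln(1/\delta)\to\infty$. Our algorithm selects everyone with probability $(1\pm\delta)k/n$ and meets every share to within $(1+o(1))\ln(1/\delta)/\gamma$ seats, where $\gamma>0$ solves $\gamma=\alpha(1-e^{-\gamma})$. This bound does not grow with $k$, and it is optimal in the worst case, including the leading constant. It follows from a non-asymptotic guarantee whose dependence on the number of features is $\sqrt{|F|}$ up to logarithmic factors.

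## 1 Introduction

How many invitations must be sent before a citizens' assembly can be both fair and representative? The organizers of such an assembly invite $r$ random members of a population of size $n$ and select $k$ of those who volunteer. They want every member of the population to reach the panel with probability $k/n$. They also want every demographic group to receive its proportional number of seats. Both goals are threatened by the fact that people volunteer at different rates.

Flanigan, Gölz, Gupta and Procaccia [1] showed that the two goals can be approximately reconciled. Let $q^*$ be the lowest participation probability in the population, and put $\alpha=q^*r/k$. Their main theorem assumes that $\alpha\to\infty$, that the set $F$ of features is fixed, and that each group deserves at least one seat. It guarantees everyone a selection probability of $(1-o(1))k/n$. A group that deserves $s$ seats receives
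$$s\pm\big(\alpha^{-.49}s+|F|\big).$$

This theorem gives no fairness guarantee at a fixed value of $\alpha$, and its error grows with the panel. The second limitation is inherent in the algorithm. It weights volunteers by $1/q_i$, which removes the bias of the pool but keeps its sampling noise. Even when all $q_i$ are equal, the number of seats allotted to half of a large population fluctuates on the order of $\sqrt{k/\alpha}$. Correcting this noise means favoring some volunteers over others, and it is not clear that this can be done while remaining fair to every individual.

### 1.1 Our Techniques and Results

Let $\alpha>1$, and let $\gamma$ be the positive solution of
$$\gamma=\alpha(1-e^{-\gamma}).$$
It lies between $\alpha-1$ and $2(\alpha-1)$. Let $M$ be the number of groups protected by quotas, and let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. Suppose that $k(\alpha-1)^2/\alpha\ge C_\varepsilon\ln(\alpha M/\delta)$, where $C_\varepsilon$ depends only on $\varepsilon$. Given the volunteers' participation probabilities, our algorithm then has the following properties (Theorem 1).

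- *End-to-end fairness.* Every member of the population is selected with probability $(1\pm\delta)k/n$.
- *Additive quotas.* On every panel returned, each group is within
$$\frac{(1+\varepsilon)\ln(\alpha/\delta)+C_\varepsilon B}{\gamma}+O\big(\sqrt{|F|}\big)$$
seats of its share. Here $B$ is the smaller of $|F|\ln(2M)$ and $\sqrt{|F|\ln(2M)\ln(\alpha k/\delta)}$. Groups may be arbitrarily small.
- *Efficiency.* The running time is polynomial in the real-number model specified in Section 2.

This result implies the main theorem of [1]. In Section 4 we show that the coefficient $1/\gamma$ of $\ln(1/\delta)$ and the term of order $\sqrt{|F|}$ are both necessary in the worst case. We also show that no fixed $\alpha<1$ permits $\delta\to0$.

The difficulty is that the organizer knows the size of each group, but not how the groups intersect. She therefore cannot compute end-to-end probabilities and adjust them. Her rule has to be fair for all populations with the given group sizes at once.

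We obtain such a rule from a random walk. Volunteers take turns moving a point in the direction of their centered feature vectors, and the duration of a turn is the volunteer's weight. The duration solves a one-dimensional equation. This equation makes the effect of a turn on a reference density *linear* in the volunteer's feature vector. Centered feature vectors average to zero, so the density is stationary however the groups intersect. Stationarity gives every agent the same expected weight. It also keeps the error in the quotas, which is the displacement of the point, from growing with the number of turns. Finally, a weight must be at most $1$ to serve as a probability. This limits how fast the density can decay, and the limiting rate is $\gamma$.

### 1.2 Related Work

The closest work is [1]. We adopt its model and its division of the task into choosing marginals and rounding them. Later selection algorithms [2, 3, 4] optimize fairness or entropy on a given pool with given quotas, and Do et al. [5] study online recruitment. We know of no later improvement of the end-to-end theorem of [1].

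The rounding step of [1] can be improved with recent discrepancy theory. Guo, Fang and Lu proved the Komlós conjecture [6] and gave a polynomial-time algorithm for it [7]. Combined with bitwise rounding [8, 9], as also used in [10, Appendix A.1.3], this turns the term $|F|$ into $O(\sqrt{|F|})$. We use this consequence and claim no novelty for it. It affects neither the term $\alpha^{-.49}s$ nor the assumption $\alpha\to\infty$. Our contributions are the choice of marginals and the matching lower bound.

In survey statistics, calibration [11] adjusts weights to match known totals, but in general it is only asymptotically unbiased. The cube method [12] keeps inclusion probabilities exact. Applied to a pool, it balances the panel against the weighted pool rather than against the population.

Our walk draws on several ideas. Smirnov and Vershynin [13, 14] confine a walk with symmetric steps by discarding steps so as to preserve a stationary density. Our steps are only known to have mean zero, and every agent must receive the same expected weight. Feedback against accumulated error also underlies online thinning [15] and the self-balancing walk [16]. Responses that are linear in the direction of motion are familiar from velocity-jump models of chemotaxis [17]. Densities of the form $e^{-\theta\|s\|_\infty}$ are used in differential privacy [18]. Our treatment of sampling without replacement is a constructive form of an averaging argument of Hoeffding [19]. The number $\gamma$ is a Cramér–Lundberg exponent, as in ruin theory.

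## 2 Model

**Agents.** The population $N$ has $n$ agents. Each feature in a nonempty set $F$ is a map $f:N\to V_f$, and there are $M=\sum_f|V_f|$ feature-value pairs. We write $n_{f,v}$ for the number of agents with $f(i)=v$. The *centered feature vector* $x_i\in\mathbb R^M$ has entries $\mathbf 1\{f(i)=v\}-n_{f,v}/n$. Thus
$$\sum_{i\in N}x_i=0,\qquad \|x_i\|_\infty\le1,\qquad \|x_i\|_2^2\le\|x_i\|_1\le2|F|. \tag{1}$$

**Panel Selection Process.** A uniformly random set of $r\le n$ agents is invited. Each invited agent $i$ joins the pool independently with probability $q_i>0$. We put $q^*=\min_iq_i$ and $\alpha=q^*r/k$.

A *sampling algorithm* knows $n,r,k,q^*$ and the $n_{f,v}$, and it sees the features and participation probabilities of the pool members. It either returns a set $\mathit{Panel}$ of exactly $k$ pool members or fails, in which case nobody is selected.

**Slack and Loss.** An algorithm has *slack* $D$ if every panel it returns satisfies
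$$\Big|\,|\{i\in \mathit{Panel}:f(i)=v\}|-k\,n_{f,v}/n\,\Big|\le D\qquad\text{for all }f,v.$$
Equivalently, $\|\sum_{i\in \mathit{Panel}}x_i\|_\infty\le D$. It has *loss* $\delta$ if $\mathbb P[i\in \mathit{Panel}]\ge(1-\delta)k/n$ for all $i\in N$, where the probability is over the whole process. Summing over $i$ shows that such an algorithm fails with probability at most $\delta$.

**Computation.** As in [7], we compute with exact real numbers. We also count as one operation the drawing of a uniform random number, and the evaluation or inversion of one of the explicit univariate functions described in Appendix B.7. We do not analyze bit complexity.

## 3 Sampling Algorithm

**Theorem 1.** *There is an absolute constant $C$, and for every $\varepsilon\in(0,1]$ a constant $C_\varepsilon$, such that the following holds. Suppose that $\alpha>1$, $0<\delta\le1/2$, and*
$$k\,\frac{(\alpha-1)^2}{\alpha}\ \ge\ C_\varepsilon\ln\frac{\alpha M}{\delta}. \tag{2}$$
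*Then a polynomial-time sampling algorithm achieves*
$$(1-\delta)\frac kn\le\mathbb P[i\in \mathit{Panel}]\le(1+\delta)\frac kn\qquad\text{for all }i\in N$$
*with slack*
$$D=\frac{(1+\varepsilon)\ln(\alpha/\delta)+C_\varepsilon B}{\gamma}+\min\Big\{|F|,\ C\sqrt{|F|}\Big\},$$
*where $B=\min\big\{|F|\ln(2M),\ \sqrt{|F|\ln(2M)\ln(\alpha k/\delta)}\big\}$.*

To recover the theorem of [1], fix the features, let $\alpha\to\infty$, and take $\delta=e^{-\sqrt\alpha}$. Condition (2) eventually holds for every $k\ge1$, and the slack is at most $|F|+O(\alpha^{-1/2})$. This is eventually smaller than $|F|+\alpha^{-.49}s$ for every share $s\ge1$.

At the other extreme, fix the features and let $\alpha\to1$ from above with $k(\alpha-1)^2\to\infty$. Letting $\delta$ tend to zero slowly gives loss $o(1)$ and slack $o(\sqrt k)$.

The rest of this section describes the algorithm. The proofs are in Appendix B.

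### 3.1 Algorithm Part I: Assignment of Marginals

**Parameters.** Set
$$\xi=\frac{\varepsilon}{100},\qquad \delta'=\frac{\delta}{100\alpha},\qquad L=\ln\frac1{\delta'},\qquad \Delta=\frac{2L}{\xi\gamma},$$
$$m=\lfloor\alpha k-2\xi(\alpha-1)k\rfloor,\qquad m'=\lfloor\xi(\alpha-1)k\rfloor,\qquad \eta=\frac{k-\Delta}{m},\qquad c=1-\frac{2\Delta}{m},$$
$$g_0=\xi\gamma,\qquad \theta=(1-10\xi)\gamma,\qquad g=(1-8\xi)\gamma,\qquad \zeta=\frac{\delta'}{100m^2}.$$
The walk will have $m$ turns, whose weights have mean about $\eta$ and never exceed $c$. A reserve of $m'$ agents will bring the total weight to exactly $k$. Appendix B.1 shows that $\eta,c\in(0,1]$ and that
$$\eta\,e^{g_0\eta}\le\frac{1-e^{-gc}}{g}. \tag{3}$$
This inequality is where the definition of $\gamma$ enters.

**Thinning the Pool.** Keep each pool member $i$ independently with probability $q^*/q_i$. Fail if fewer than $m+m'$ agents remain. Otherwise, draw from the remaining agents a uniformly random list $A=(i_1,\dots,i_m)$ of distinct agents, and then a uniformly random disjoint set $A'$ of $m'$ agents.

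Every invited agent survives independently with the same probability $q^*$. Conditioned on success, $(A,A')$ is therefore distributed as if it had been drawn directly from $N$. For the rest of Part I, probabilities are conditioned on this success.

**A Single Turn.** The walk takes place in $\mathbb R\times\mathbb R^M$, whose points we write as $z=(z_0,s)$. The coordinate $z_0$ tracks the total weight, and $s$ tracks the error in the quotas. Agent $i$ moves in direction $u_i=(1,x_i)$. By (1), the average direction in the population is $\bar u=(1,0)$.

A positive function $\rho$ has *slope at most $g$ along $u$* if $\rho(z+tu)\le e^{g|t|}\rho(z)$ for all $z$ and $t$. We write $\partial_u$ for the directional derivative.

**Lemma 2.** *Let $\rho$ be positive, integrable and locally Lipschitz, with slope at most $g$ along $u\neq0$ and at most $g_0$ along $\bar u$. Put $J(z)=\int_0^\eta\rho(z-t\bar u)\,dt$. For every $z$, the equation*
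$$\int_0^w\rho(z+tu)\,dt=J(z+wu) \tag{4}$$
*has a unique positive solution $w=w(z)$, and $w(z)\le c$. Moreover:*

1. *the map $z\mapsto z+w(z)u$ carries the density $\rho$ to the density $\rho-\partial_uJ$, which is at most $2\rho$;*
2. *$\int w\rho=\eta\int\rho$.*

The function $J$ does not depend on $u$, so the change in the density is linear in $u$. The mean weight does not depend on $u$ at all.

**The Walk.** We need a density that decays at a rate close to $\gamma$ and satisfies the slope conditions. To obtain the square-root dependence on $|F|$, we let each agent use a slight modification of it.

**Lemma 3.** *There are a probability density $\rho>0$ with $\rho(-z)=\rho(z)$, functions $\rho_i\ge\rho$, and a number $b=O(B/(\xi\gamma))$ with the following properties. The functions are locally Lipschitz, $\rho$ is determined by the parameters, and $\rho_i$ is determined by the parameters and $x_i$. Furthermore:*

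1. *$\rho_i$ has slope at most $g$ along $u_i$ and at most $g_0$ along $\bar u$;*
2. *$\|\rho_i-\rho\|_{L^1}\le\zeta$ and $\|\partial_{u_i}(\rho_i-\rho)\|_{L^1}\le2g\zeta$;*
3. *$\int e^{g_0|z_0|/2}\rho=2$ and $\int e^{\theta\|s\|_\infty}\rho\le e^{\theta b}$.*

Let $w_i(z)$ be the solution of (4) for $\rho_i$ and $u_i$. A *run* with start $Z^0$ and agents $I_1,\dots,I_m$ is defined by
$$w^\tau=w_{I_\tau}(Z^{\tau-1}),\qquad Z^\tau=Z^{\tau-1}+w^\tau u_{I_\tau}-\eta\bar u\qquad(\tau=1,\dots,m). \tag{5}$$

**Lemma 4.** *Let $Z^0\sim\rho$, let $I_1,\dots,I_m$ be uniform on $N$, and suppose that all these variables are independent. Then, for all $i$ and $\tau$:*

1. *$\big|\mathbb E[w^\tau\mid I_\tau=i]-\eta\big|\le4m\zeta$;*
2. *for every measurable $\varphi$ with values in $[0,K]$, both $\mathbb E[\varphi(Z^m)]$ and $\mathbb E[\varphi(Z^m)\mid I_\tau=i]$ are at most $3\int\varphi\rho+12m\zeta K$.*

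**From Runs to Marginals.** Lemma 4 needs independent draws. These may repeat an agent and so give her a total weight above $1$. We avoid this problem by averaging over $2m$ runs.

Draw $m$ independent uniform labels from $\{1,\dots,n\}$. Number the distinct labels in order of first appearance, and let $j(\tau)$ be the number given to the $\tau$-th draw. Independently draw $Z\sim\rho$. For each $d\in\{0,\dots,m-1\}$, perform two runs with agents $I_\tau=i_{j(\tau)+d}$, where indices are taken modulo $m$. One run starts at $Z$ and the other at $-Z$.

Let $W_i$ be the total weight of agent $i$ in a run, averaged over the $2m$ runs. Let $\bar z=(\bar z_0,\bar s)$ be the average of the final states. Each member of $A$ takes exactly $2m$ turns in all, so $0\le W_i\le c$. The starting points cancel, so summing (5) gives
$$\sum_iW_i=k-\Delta+\bar z_0,\qquad \sum_iW_ix_i=\bar s. \tag{6}$$

Define a probability vector $p$ on $N$ by $p_i=1/n$ on $A$, $p_i=(1-m/n)/m'$ on $A'$, and $p_i=0$ elsewhere. The marginals are
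$$\pi_i=W_i+\Big(k-\sum_jW_j\Big)p_i.$$

**Definition of Good Outcomes.** The outcome of Part I is *good* if
$$\text{(G1)}\ \ |\bar z_0|\le\Delta,\qquad \text{(G2)}\ \ \|\bar s\|_\infty\le L/\theta+b,\qquad \text{(G3)}\ \ \Big\|\sum_ip_ix_i\Big\|_\infty\le\xi^2.$$
On any other outcome, the algorithm fails.

**Lemma 5.** *On a good outcome, all $\pi_i$ lie in $[0,1]$, they sum to $k$, and*
$$\Big\|\sum_i\pi_ix_i\Big\|_\infty\le(1+\varepsilon)L/\gamma+b.$$
*Moreover, every $i\in N$ satisfies $\big|\mathbb E[\pi_i\mathbf 1\{\text{good}\}]-k/n\big|\le\delta k/(2n)$.*

### 3.2 Algorithm Part II: Rounding of Marginals

On a good outcome, the algorithm applies the following lemma to $P=A\cup A'$. The lemma follows from known results.

**Lemma 6.** *Given $\pi\in[0,1]^P$ with sum $k$, one can sample in polynomial time a set $\mathit{Panel}\subseteq P$ of size $k$ such that $\mathbb P[i\in \mathit{Panel}]=\pi_i$ for all $i\in P$ and, always,*
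$$\Big\|\sum_{i\in \mathit{Panel}}x_i-\sum_{i\in P}\pi_ix_i\Big\|_\infty\le\min\Big\{|F|,\ C\sqrt{|F|}\Big\}.$$

Theorem 1 is obtained by combining Lemmas 5 and 6 in Appendix B.7.

## 4 Lower Bounds

The following bounds hold even for algorithms that know the entire population and have unlimited running time. They are proved in Appendix C.

**Theorem 7.**

1. *On every instance, loss $\delta$ requires $\alpha\ge1-\delta$.*
2. *Let $\alpha>1$, $M\ge2$, $0<\delta\le1/2$, $D\ge0$ and $k>(M-1)(1+2/\gamma)D$. Suppose that slack $D$ and loss $\delta$ can be achieved on every instance with these values of $\alpha$ and $k$ and a single feature with $M$ values. Then*
$$\gamma D+4\sqrt{\gamma D}+1\ \ge\ \ln\frac{M-1}{2\delta}.$$
3. *If $|F|\ge2$ and $k\ge|F|/2$, there is a population with $|F|$ binary features in which every set of $k$ agents misses some proportional share by more than $\sqrt{|F|}/6$.*

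Together, Theorems 1 and 7 determine the asymptotic trade-off between fairness and quotas.

**Corollary 8.** *Fix $\alpha>1$ and the sets $F$ and $V_f$, with $|V_f|\ge2$ for some $f$. Let $D^*(k,\delta)$ be the infimum of the slacks achievable with loss $\delta$ on all instances with these parameters and panel size $k$. If $\delta\to0$ and $k/\ln(1/\delta)\to\infty$, then*
$$D^*(k,\delta)=(1+o(1))\,\frac{\ln(1/\delta)}{\gamma}.$$

## 5 Discussion

The lower bound in Corollary 8 comes from a simple obstacle: a small group may supply too few volunteers. For fixed features and large panels, the corollary shows that this is the only obstacle to leading order. Overlapping quotas, unequal participation rates and ignorance of how the groups intersect affect only lower-order terms.

Three limitations remain. First, when the number of features grows and $\alpha$ stays bounded, the term $B/\gamma$ can exceed our lower bounds, and we do not know how much of it is needed. Second, the constant $C_\varepsilon$ is large, so we claim no numerical improvement for panels of about a hundred members. Third, like the theorem of [1], ours takes the participation probabilities as given. Errors in estimating them are not covered.

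# Appendix

## A Notation Glossary

| Symbol | Meaning |
|---|---|
| $\alpha,\ \gamma$ | $q^*r/k$, and the positive root of $\gamma=\alpha(1-e^{-\gamma})$ |
| $x_i,\ u_i,\ \bar u$ | centered feature vector, direction $(1,x_i)$, mean direction $(1,0)$ |
| $A,\ A'$ | the $m$ agents used in the walk, and the $m'$ reserve agents |
| $\eta,\ c$ | target mean and upper bound for the weight of a turn |
| $g,\ g_0$ | slope bounds along $u_i$ and along $\bar u$ |
| $\theta,\ b$ | decay rate and offset in the tail bound for $s$ |
| $\Delta$ | weight held back from the walk |
| $\zeta$ | bound on the $L^1$ distance between $\rho_i$ and $\rho$ |

## B Supplementary Material for Section 3

### B.1 The Precondition and the Parameters

A condition like (2) is needed merely to fill the panel. If all $q_i$ are equal and tend to zero, the pool size becomes Poisson with mean $\alpha k$. For fixed $\alpha>1$ and large $k$, it is then below $k$ with probability $e^{-(\alpha-1-\ln\alpha+o(1))k}$, and $\alpha-1-\ln\alpha\le(\alpha-1)^2/\alpha$.

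We now derive the properties of the parameters. Put $a=\alpha-1$, $\kappa=ka^2/\alpha$, and
$$h(y)=\frac{y}{1-e^{-y}}=\frac y2+\frac y2\coth\frac y2\qquad(y>0).$$
The function $t\coth t$ is increasing and lies between $1$ and $1+t$. Hence $h(\gamma)=\alpha$ has a unique solution, $a\le\gamma\le2a$, and
$$h(g)\le h(\gamma)-\frac{\gamma-g}{2}=\alpha-4\xi\gamma. \tag{7}$$

We have $ak=\kappa(1+1/a)\ge\kappa(1+1/\gamma)$ and $k\ge\kappa/\gamma$. Also $L\le\ln(4M/\delta')\le10\ln(\alpha M/\delta)$. If $C_\varepsilon$ is a sufficiently large multiple of $\xi^{-5}$, then (2) therefore implies
$$\Delta<k,\qquad 2\Delta+1\le\xi ak,\qquad m'\ge2\xi^{-4}\ln\frac{4M}{\delta'},\qquad e^{-\xi^2\kappa/2}\le\frac\delta2. \tag{8}$$
In particular $2\Delta\le m'$. Since $m\ge k+m'$, we get $\eta,c\in(0,1]$. Note also that $m+m'\le\alpha k-\xi ak\le n$.

By (8), $m-2\Delta\ge\alpha k-3\xi ak$. Using (7),
$$\frac{c\,e^{-g_0\eta}}{\eta}\ge\frac c\eta-g_0\ge\frac{m-2\Delta}{k}-\xi\gamma\ge\alpha-4\xi\gamma\ge h(g).$$
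Thus $\eta e^{g_0\eta}\le c(1-e^{-g})/g$. By concavity, $c(1-e^{-g})\le1-e^{-gc}$, which proves (3). Finally, (3) gives $g\eta\le1$. Hence $g_0\eta\le2\xi$ and $2e^{g_0\eta}\le3$.

### B.2 Proof of Lemma 2

The slope bound along $\bar u$ and (3) give
$$J\le\eta e^{g_0\eta}\rho\le\frac{1-e^{-gc}}{g}\,\rho. \tag{9}$$
As an integral of translates of $\rho$, the function $J$ is locally Lipschitz and has slope at most $g$ along $u$. Therefore, almost everywhere on each line parallel to $u$,
$$|\partial_uJ|\le gJ<\rho. \tag{10}$$

Let $G(w)$ be the left side of (4) minus the right side. By (10), $G$ is continuous and strictly increasing, and clearly $G(0)<0$. The slope bound along $u$ and (9) give
$$\int_0^c\rho(z+tu)\,dt\ \ge\ \rho(z+cu)\int_0^ce^{-g(c-t)}\,dt\ \ge\ J(z+cu),$$
so $G(c)\ge0$. Hence there is a unique root $w(z)\in(0,c]$, and it depends continuously on $z$.

Fix a line parallel to $u$ on which $\rho$ is integrable; almost every such line qualifies. Parametrize it as $z+tu$, and regard $\rho$, $J$ and $w$ as functions of $t$. Since $\rho(t)\le e^g\int_t^{t+1}\rho$, the function $\rho$ vanishes at $\pm\infty$. By (9), so does $J$. Put
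$$H(y)=\int_{-\infty}^y\rho(t)\,dt,\qquad \widetilde H(y)=H(y)-J(y).$$
Both functions are locally absolutely continuous and increase strictly from $0$ to $H(\infty)$. Equation (4) says that $\widetilde H(t+w(t))=H(t)$. It follows that the $\rho$-mass of $\{t:t+w(t)\le y\}$ is $\widetilde H(y)$. The image of $\rho$ thus has density $\widetilde H'=\rho-\partial_uJ$, which is at most $2\rho$ by (10).

It also follows that the $\rho$-mass of $\{t:t\le y<t+w(t)\}$ is $H(y)-\widetilde H(y)=J(y)$. Integrating over $y$ gives $\int w\rho=\int J$ on the line.

Now integrate over all lines parallel to $u$. Since $\int J=\eta\int\rho$ on the whole space, both claims follow. ∎

### B.3 Proof of Lemma 3

Let $\nu$ be a product of $M$ copies of an even probability density on $\mathbb R$, to be chosen below, and let $b\ge\mathbb E_\nu\|s\|_\infty$. Define
$$\rho(z_0,s)=\frac{g_0}{2}e^{-g_0|z_0|}\cdot\frac{e^{-\theta\|s\|_\infty}\,\nu(s)}{\mathbb E_\nu e^{-\theta\|s\|_\infty}}.$$
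The first identity in property 3 is a direct calculation. By Jensen's inequality,
$$\int e^{\theta\|s\|_\infty}\rho=\frac1{\mathbb E_\nu e^{-\theta\|s\|_\infty}}\le e^{\theta b}.$$

Along $\bar u$, the density $\rho$ has slope at most $g_0$. Along $u_i$, the factors other than $\nu$ together have slope at most $g_0+\theta=g-\xi\gamma$, by (1). This leaves a slope of $\xi\gamma$ for $\nu$. We give two choices of $\nu$ and use the one with the smaller $b$.

**Laplace choice.** Let $\nu(s)\propto\exp\big(-\xi\gamma\|s\|_1/(2|F|)\big)$. By (1), its slope along $x_i$ is at most $\xi\gamma$. Properties 1 and 2 therefore hold with $\rho_i=\rho$. The expected maximum of $M$ independent standard exponential variables is at most $1+\ln M$, so we may take
$$b=\frac{2|F|(1+\ln M)}{\xi\gamma}.$$

**Gaussian choice.** Put $\Lambda=\sqrt{2\ln(1/\zeta)}\ge1$ and $\sigma=\Lambda\sqrt{2|F|}/(\xi\gamma)$. Let $\nu$ be the density of $\mathcal N(0,\sigma^2I)$. Since $\ln(1/\zeta)=O(\ln(\alpha k/\delta))$, we may take
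$$b=\sigma\sqrt{2\ln(2M)}=O\left(\frac{\sqrt{|F|\ln(2M)\ln(\alpha k/\delta)}}{\xi\gamma}\right).$$
If $x_i=0$, let $\rho_i=\rho$. Otherwise, put
$$y=\frac{\langle s,x_i\rangle}{\sigma\|x_i\|_2},\qquad \rho_i=\rho\cdot\exp\Big(\tfrac12(|y|-\Lambda)_+^2\Big).$$

Along $u_i$, the component of $s$ orthogonal to $x_i$ is constant, and $y$ changes at rate $\|x_i\|_2/\sigma\le\xi\gamma/\Lambda$. The function $-y^2/2+(|y|-\Lambda)_+^2/2$ is $\Lambda$-Lipschitz, so $\rho_i$ has slope at most $g$ along $u_i$. Along $\bar u$, the value of $y$ is constant. This proves property 1.

Under $\rho$, the density of $y$ is the standard normal density times an even function. That function is log-concave, because marginals of log-concave functions are log-concave [20]. It is therefore nonincreasing in $|y|$. By Chebyshev's association inequality, a nonnegative nondecreasing function of $|y|$ has no larger expectation under $\rho$ than under the standard normal law. Hence
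$$\int_{|y|>\Lambda}\rho_i\le\sqrt{\frac2\pi}\int_\Lambda^\infty e^{-\Lambda y+\Lambda^2/2}\,dy\le e^{-\Lambda^2/2}=\zeta,$$
$$\int_{|y|>\Lambda}\frac{|y|}{\Lambda}\,\rho\le\sqrt{\frac2\pi}\int_\Lambda^\infty\frac y\Lambda e^{-y^2/2}\,dy\le\zeta.$$
On $\{|y|\le\Lambda\}$ we have $\rho_i=\rho$. On $\{|y|>\Lambda\}$ we have $|\partial_{u_i}\rho_i|\le g\rho_i$ and $|\partial_{u_i}\rho|\le g(|y|/\Lambda)\rho$ almost everywhere. Property 2 follows. ∎

### B.4 Proof of Lemma 4

Let $T_i$ be the operator that takes a measure to its image under $z\mapsto z+w_i(z)u_i-\eta\bar u$, and let $T=\frac1n\sum_iT_i$. These operators are positive, and they do not increase the total variation norm $\|\cdot\|$. We identify a density with its measure, so this norm extends the $L^1$ norm.

Let $J$ and $J_i$ be defined from $\rho$ and $\rho_i$ by the formula in Lemma 2. That lemma gives
$$(T_i\rho_i)(z)=(\rho_i-\partial_{u_i}J_i)(z+\eta\bar u)\le2e^{g_0\eta}\rho_i(z)\le3\rho_i(z). \tag{11}$$

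Put $\widehat\rho_i(z)=(\rho-\partial_{u_i}J)(z+\eta\bar u)$. The function $J$ is locally Lipschitz, hence differentiable almost everywhere. Since the $u_i$ average to $\bar u$, for almost every $z$,
$$\frac1n\sum_i\partial_{u_i}J(z)=\partial_{\bar u}J(z)=\rho(z)-\rho(z-\eta\bar u).$$
Thus $\frac1n\sum_i\widehat\rho_i=\rho$. By (11), Lemma 3 and $g\eta\le1$,
$$\|T_i\rho-\widehat\rho_i\|\le\|T_i(\rho-\rho_i)\|+\|\rho_i-\rho\|+\|\partial_{u_i}(J_i-J)\|\le\zeta+\zeta+2g\eta\zeta\le4\zeta.$$
Averaging over $i$ gives $\|T\rho-\rho\|\le4\zeta$, and consequently
$$\|T^\tau\rho-\rho\|\le4\tau\zeta. \tag{12}$$

**Claim 1.** The state $Z^{\tau-1}$ has law $T^{\tau-1}\rho$ and is independent of $I_\tau$. By Lemma 2, $\int w_i\rho_i=\eta\int\rho_i\in[\eta,\eta+\zeta]$. Since $0\le w_i\le1$, we also have $\int w_i(\rho_i-\rho)\in[0,\zeta]$. Hence $|\int w_i\rho-\eta|\le\zeta$. By (12), replacing $\rho$ with $T^{\tau-1}\rho$ changes this integral by at most $4(m-1)\zeta$.

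**Claim 2.** The unconditional bound follows from (12). Given $I_\tau=i$, the law of $Z^m$ is $T^{m-\tau}T_iT^{\tau-1}\rho$. We modify this measure in four steps.

- Replace $T^{\tau-1}\rho$ with $\rho$, at a cost of at most $4(\tau-1)\zeta$ in norm.
- Bound $T_i\rho\le T_i\rho_i\le3\rho_i$, using (11).
- Replace $3\rho_i$ with $3\rho$, at a cost of at most $3\zeta$.
- Replace $3T^{m-\tau}\rho$ with $3\rho$, at a cost of at most $12(m-\tau)\zeta$.

The costs sum to at most $12m\zeta$. Integrating $\varphi$ proves the claim. ∎

### B.5 Proof of Lemma 5

**Good outcomes give valid marginals.** The $\pi_i$ sum to $k$ by definition. By (6) and (G1), $0\le k-\sum_jW_j\le2\Delta$, so $\pi_i\ge0$. For $i\in A$ we have $\pi_i\le c+2\Delta/n\le1$. For $i\in A'$ we have $\pi_i\le2\Delta/m'\le1$. All other $\pi_i$ are zero. By (6), (G2) and (G3),
$$\Big\|\sum_i\pi_ix_i\Big\|_\infty\le\frac L\theta+b+2\Delta\xi^2=\Big(\frac1{1-10\xi}+4\xi\Big)\frac L\gamma+b\le(1+\varepsilon)\frac L\gamma+b.$$

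**Each run satisfies the hypothesis of Lemma 4.** For fixed $d$, the shifted list $(i_{1+d},\dots,i_{m+d})$ is a uniformly random list of distinct agents. The sequence $(I_\tau)$ therefore has the pattern of repetitions of $m$ independent uniform draws. Given this pattern, its distinct values are uniformly random. So $(I_\tau)$ is a sequence of independent uniform draws from $N$. The start $\pm Z$ is independent of it and has density $\rho$.

**Conditions (G1) and (G2).** Fix an agent $i$ and one run, and condition on the start and the agents of that run. Suppose that the run uses $\ell$ distinct agents, none of whom is $i$. Then $i\in A$ has conditional probability $(m-\ell)/(n-\ell)\le m/n$. Thus, for $\varphi$ with values in $[0,2m]$,
$$\mathbb E[\mathbf 1\{i\in A\}\varphi(Z^m)]\le\sum_{\tau=1}^m\mathbb E[\mathbf 1\{I_\tau=i\}\varphi(Z^m)]+\frac mn\,\mathbb E[\varphi(Z^m)].$$
Divide by $\mathbb P[i\in A]=m/n$ and apply Lemma 4. This gives
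$$\mathbb E[\varphi(Z^m)\mid i\in A]\le6\int\varphi\rho+48m^2\zeta. \tag{13}$$

Consider the convex functions
$$\psi_1(z)=e^{g_0|z_0|/2-L},\qquad \psi_2(z)=e^{\theta(\|s\|_\infty-b)-L},$$
and let $\varphi_j=\min\{\psi_j,2m\}$ for $j=1,2$. By Lemma 3, $\int\varphi_1\rho\le2\delta'$ and $\int\varphi_2\rho\le\delta'$.

If (G$j$) fails, then $\psi_j(\bar z)>1$. In that case the average of $\varphi_j$ over the $2m$ final states is at least $1$. Indeed, either one of the terms equals $2m$, or no term is truncated and Jensen's inequality applies.

Let $E_1$ be the event that (G1) or (G2) fails. Applying (13) to every run gives
$$\mathbb P[E_1\mid i\in A]\le18\delta'+96m^2\zeta\le19\delta'. \tag{14}$$
Since $A$ has a fixed size, averaging over $i$ also gives $\mathbb P[E_1]\le19\delta'$.

**Condition (G3).** Let $E_2$ be the event that (G3) fails. The vector $\sum_jp_jx_j$ is a convex combination of the means of $x_j$ over $A$ and over $A'$.

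Condition on $i\in A$, or on $i\in A'$. Each of the two sets is then uniform subject to containing $i$ or to avoiding $i$. Such a set can be obtained from an unconditioned uniform set by exchanging at most one element. The exchange changes each coordinate of the mean by at most $1/m'\le\xi^2/2$.

Hoeffding's inequality [19] states that the mean of $\ell$ draws without replacement, with values in an interval of length $1$, deviates from its expectation by more than $t$ with probability at most $2e^{-2\ell t^2}$. We take $t=\xi^2/2$ and a union bound over the two sets and the $M$ coordinates. By (8),
$$\max\big\{\mathbb P[E_2\mid i\in A],\ \mathbb P[E_2\mid i\in A']\big\}\le4Me^{-m'\xi^4/2}\le\delta'. \tag{15}$$

**Expected marginals.** Given $A$ and all the runs, $A'$ is a uniform $m'$-subset of $N\setminus A$. Whether or not $i$ lies in $A$, the definition of $p$ then gives
$$\mathbb E[p_i\mid A,\text{ runs}]=1/n. \tag{16}$$
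By Lemma 4, $|\mathbb E W_j-m\eta/n|\le4m^2\zeta/n$ for every $j$. By (16), $\mathbb E\pi_i=\mathbb EW_i+(k-\sum_j\mathbb EW_j)/n$. Hence
$$|\mathbb E\pi_i-k/n|\le8m^2\zeta/n\le\delta'/n.$$

It remains to remove the contribution of $E=E_1\cup E_2$. Both $k$ and $\sum_jW_j$ lie in $[0,\alpha k]$, so on every outcome
$$|\pi_i|\le\mathbf 1\{i\in A\}+\alpha k\,p_i.$$
By (14) and (15), $\mathbb P[\{i\in A\}\cap E]\le20\delta'm/n$. The event $E_1$ is determined by the runs, so (16) gives $\mathbb E[p_i\mathbf 1_{E_1}]\le19\delta'/n$. The variable $p_i$ is constant on $\{i\in A\}$, constant on $\{i\in A'\}$, and zero elsewhere. So (15) gives $\mathbb E[p_i\mathbf 1_{E_2}]\le\delta'\,\mathbb Ep_i=\delta'/n$. Using $m\le\alpha k$, we conclude that
$$\Big|\mathbb E[\pi_i\mathbf 1\{\text{good}\}]-\frac kn\Big|\le\frac{\delta'}{n}+40\delta'\,\frac{\alpha k}{n}\le\frac{\delta k}{2n}.\qquad∎$$

### B.6 Proof of Lemma 6

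The bound $|F|$ is Lemma 3 of [1]. As noted in Appendix B.4 of that paper, it applies to any marginals in $[0,1]$ that sum to $k$.

For the other bound we use Theorem 1.1 of [7]. Given vectors of Euclidean norm at most $1$, it finds signs for which the signed sum has $\ell_\infty$ norm at most $8272$, in deterministic polynomial time on a real RAM.

Let $\ell=\lceil\log_2|P|\rceil$. Order $P$, draw $U$ uniformly from $[0,1)$, and replace $\pi_i$ with
$$2^{-\ell}\Big(\Big\lfloor U+2^\ell\sum_{j\le i}\pi_j\Big\rfloor-\Big\lfloor U+2^\ell\sum_{j<i}\pi_j\Big\rfloor\Big).$$
This rounds each $\pi_i$ to a neighboring multiple of $2^{-\ell}$ and preserves the expectations and the sum. It changes $\sum_i\pi_ix_i$ by at most $1$ in each coordinate.

Now perform the following step for $t=\ell,\dots,1$. The number of agents whose current value is an odd multiple of $2^{-t}$ is even, because the values sum to $k$. Pair these agents arbitrarily. Each pair $(i,j)$ has $\|x_i-x_j\|_2\le\sqrt{2|F|}$. Apply [7] to these differences, scaled by $1/\sqrt{2|F|}$, and multiply all the resulting signs by one fair random sign. In each pair, transfer $2^{-t}$ from one agent to the other in the direction given by the sign.

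After the step, all values are multiples of $2^{-t+1}$ in $[0,1]$. The expectations and the sum are preserved, and $\sum_i\pi_ix_i$ has changed by at most $2^{-t}\cdot8272\sqrt{2|F|}$ in each coordinate. At the end, the values are the indicators of a panel, and the total error is at most $1+8272\sqrt{2|F|}$. We use whichever of the two procedures has the smaller bound. ∎

### B.7 Proof of Theorem 1

**Fairness.** The number of agents who survive thinning is binomial with mean $\alpha k$, and $m+m'\le\alpha k-\xi ak$. By the Chernoff bound and (8), thinning fails with probability at most $e^{-\xi^2\kappa/2}\le\delta/2$. By Lemma 6,
$$\mathbb P[i\in \mathit{Panel}]=\mathbb P[\text{thinning succeeds}]\cdot\mathbb E[\pi_i\mathbf 1\{\text{good}\}\mid\text{thinning succeeds}].$$
By Lemma 5, this lies between $(1-\delta/2)^2k/n$ and $(1+\delta/2)k/n$.

**Slack.** By Lemmas 5 and 6, the slack is at most
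$$(1+\varepsilon)L/\gamma+b+\min\{|F|,C\sqrt{|F|}\}.$$
We have $L=\ln(\alpha/\delta)+\ln100$, $b=O(B/(\xi\gamma))$ and $B\ge\ln2$. This gives the stated bound.

**Running time.** To sample from $\rho$, draw $z_0$ from its Laplace law. Let $\nu_1$ be the law of one coordinate under $\nu$. Draw $t>0$ with density proportional to $e^{-\theta t}\nu_1([-t,t])^M$, and then draw the coordinates of $s$ independently from $\nu_1$ conditioned on $[-t,t]$. This has the right law because
$$e^{-\theta\|s\|_\infty}=\int_0^\infty\theta e^{-\theta t}\,\mathbf 1\{\|s\|_\infty\le t\}\,dt.$$
Each of these draws inverts a univariate distribution function.

The runs have $2m^2$ turns in total. Each turn finds the root of the increasing function $G$ from Appendix B.2. That function is given by one-dimensional integrals of exponentials of piecewise quadratic functions with $O(M)$ pieces. The remaining steps are elementary computations and one call to Lemma 6. The total is polynomial in $r$ and $M$. ∎

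## C Supplementary Material for Section 4

### C.1 Proof of Theorem 7

**Part 1.** An agent with $q_i=q^*$ is in the pool with probability $q^*r/n=\alpha k/n$, and she cannot be selected more often than that.

**Part 2.** Put $\beta=\alpha e^{-\gamma}=\alpha-\gamma=\gamma/(e^\gamma-1)$. Then $0<\beta<1$ and
$$\frac{\beta}{1-\beta}=\frac{\gamma}{e^\gamma-1-\gamma}\le\frac2\gamma.$$
Choose a rational $D'>D$ with $k>(M-1)(1+2/\gamma)D'$, and let
$$j=\Big\lfloor\frac{\beta D'}{1-\beta}\Big\rfloor,\qquad s=j+D'.$$
Since $\beta s-j=\beta D'-(1-\beta)j\in[0,1)$, we have $j=\lfloor\beta s\rfloor$. Also $s\le D'/(1-\beta)\le(1+2/\gamma)D'$ and $\beta s\le2D'/\gamma$.

Let each of $M-1$ groups make up a fraction $s/k$ of the population, and let the last group contain everyone else. Give all agents participation probability $\alpha k/r$. Let $n\to\infty$ through values for which the group sizes are integers, and then let $r\to\infty$. The numbers of pool members in the first $M-1$ groups converge in law to independent Poisson variables with mean $\alpha s$.

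Each of these groups needs at least $s-D>j$ seats. The algorithm must therefore fail if any of them has at most $j$ pool members. Let $Q=\mathbb P[\mathrm{Poisson}(\alpha s)\le j]$. In the limit, $1-\delta\le(1-Q)^{M-1}$, and so
$$(M-1)Q\le-\ln(1-\delta)\le2\delta. \tag{17}$$

Let $Y$ be Poisson with mean $\beta s$. Because $\alpha-\beta=\gamma$ and $\alpha/\beta=e^\gamma$,
$$\mathbb P[\mathrm{Poisson}(\alpha s)=\ell]=e^{-\gamma(s-\ell)}\,\mathbb P[Y=\ell].$$
A Poisson variable with mean $\lambda$ is at most $\lfloor\lambda\rfloor$ with probability at least $1/e$ [21]. Hence $\mathbb P[Y\le j]\ge1/e$, and
$$\mathbb E[j-Y\mid Y\le j]\le e\,\mathbb E|Y-\beta s|\le e\sqrt{\beta s}\le4\sqrt{D'/\gamma}.$$
By Jensen's inequality,
$$Q=e^{-\gamma D'}\,\mathbb P[Y\le j]\ \mathbb E\big[e^{-\gamma(j-Y)}\mid Y\le j\big]\ge\exp\big(-\gamma D'-1-4\sqrt{\gamma D'}\big).$$
Combine this with (17) and let $D'$ decrease to $D$.

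**Part 3.** Let $t\ge2$ be the largest power of two with $t\le|F|$, and let $H$ be a $t\times t$ Hadamard matrix. The population has $t$ types. Their proportional shares $s_1,\dots,s_t$ lie in $\frac12+\mathbb Z_{\ge0}$ and sum to $k$, which is possible because $t$ is even and $k\ge t/2$. For $\ell\le t$, feature $\ell$ takes the value $H_{\ell j}$ on type $j$. Any other features are arbitrary.

Suppose that a panel has $y_j$ members of type $j$, and put $d_j=y_j-s_j$. Then $\sum_jd_j=0$ and $|d_j|\ge1/2$ for all $j$. Thus
$$\|Hd\|_\infty\ge\|Hd\|_2/\sqrt t=\|d\|_2\ge\sqrt t/2.$$
The group on which feature $\ell$ equals $+1$ deviates from its share by $(Hd)_\ell/2$. Some group therefore deviates by at least $\sqrt t/4>\sqrt{|F|}/6$. ∎

### C.2 Proof of Corollary 8

For each fixed $\varepsilon$, condition (2) eventually holds, and $B\le|F|\ln(2M)$ is bounded. Theorem 1 thus gives $\limsup\gamma D^*(k,\delta)/\ln(1/\delta)\le1+\varepsilon$.

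For the lower bound, take a feature with $M_1\ge2$ values and assign the other features arbitrarily, which only adds constraints. Eventually, every $D\le\ln(1/\delta)/\gamma$ satisfies $k>(M_1-1)(1+2/\gamma)D$. If such a slack $D$ is achievable, Part 2 of Theorem 7 gives
$$\gamma D\ge\ln(1/\delta)-4\sqrt{\ln(1/\delta)}-1-\ln2.$$
Hence $\liminf\gamma D^*(k,\delta)/\ln(1/\delta)\ge1$. ∎
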